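\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Minimax Estimation of Gradients of Probability Functions\\ under Unknown Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability function of a chance constraint whose random vector follows a Gaussian mixture known only through $N$ observations. The mixing law is arbitrary, except that the covariances are bounded and the means lie in a known compact set on which a uniform Slater condition holds. The constraint is convex in the random vector, and its gradient has modulus of continuity $w$, with exponential growth allowed. In every fixed dimension $m\ge2$, we show that for the hardest such constraints the minimax mean squared error for the gradient of the probability function has exact order
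\[
\frac1N\Big(\log N+\int_{1/N}^1\frac{w(t)^2}{t^2}\,dt\Big).
\]
One linear estimator, which depends neither on the constraint nor on $w$, attains this order. In particular, the error is $O(\sqrt{\log N/N})$ as soon as the gradient of the constraint is $1/2$-H\"older, and the exponent $1/2$ is sharp. For $C^2$ programs satisfying the usual second-order conditions, the optimal decision is recovered at the same rate. An example with a Lipschitz gradient shows that every method using only sampled constraint values can be limited to the rate $N^{-1/3}$.

\medskip
\noindent\textbf{Keywords:} chance constrained optimization $\cdot$ probability functions $\cdot$ Gaussian mixture models $\cdot$ spherical radial decomposition $\cdot$ minimax estimation

\noindent\textbf{Mathematics Subject Classification:} 90C15, 62G05, 62C20
\end{abstract}

\section{Introduction}

Consider the chance-constrained program
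\begin{equation}\label{CCO}
\min_{x\in X} f(x)\quad\text{s.t.}\quad \Phi_P(x):=\Prob\big(g(x,\xi)\le0\big)\ge p,
\end{equation}
where $X\subset\R^n$, $p\in(0,1)$, and the random vector $\xi\in\R^m$ has law $P$. Both the optimality conditions of \eqref{CCO} and the first-order methods that solve it involve the gradient $\nabla\Phi_P$. For a known Gaussian law, the \emph{spherical radial decomposition} expresses this gradient as an expectation over directions \cite{vAH}; see \cite{WS} for an infinite-dimensional version.

Contador, P\'erez-Aros and Vilches \cite{CPV} extended this representation to Gaussian mixtures with an arbitrary mixing law. They assume that the means and covariances are bounded, that $g$ is $C^1$ and convex in $\xi$ with a growth condition, and that the means satisfy the constraint with a uniform margin. They show that $\Phi_P$ is then $C^1$, and that $N$ simulated components and directions give $\nabla\Phi_P$ with error $O(N^{-1/2})$.

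That procedure needs the mixing law. In practice one often has only observations $\xi_1,\dots,\xi_N$, and a finite mixture is fitted first \cite{HSZ,DMS}, possibly with an ambiguity set around it \cite{DM}. The model of \cite{CPV} is much larger. Its mixing law is not identifiable, and its components may be arbitrarily close to singular, so that $P$ cannot be learned uniformly in total variation. Moreover, $\nabla\Phi_P(x)$ is an integral over the hypersurface $\{g(x,\cdot)=0\}$, which contains no observation. It is therefore unclear whether the model is of any statistical use for \eqref{CCO}.

The usual model-free approach is to smooth the sample average approximation \cite{LA} as a function of the constraint values \cite{HL,PLW}. This amounts to estimating a one-dimensional density. The error is of order $N^{-1/3}$ if that density is Lipschitz and $N^{-2/5}$ if it is twice differentiable. Other estimators of surface integrals assume that $P$ has a smooth density \cite{Qiao}. Rates within a logarithm of $N^{-1/2}$ are known for analytic densities \cite{GL} and for Gaussian location mixtures with a fixed variance \cite{Kim}. The present model provides no uniform smoothness of the density of $\xi$, and the density of $g(x,\xi)$ is in general no smoother than $\nabla g$.

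We determine the minimax rate in this model. If $\nabla g$ is $\alpha$-H\"older in $\xi$, with the growth allowed in Section \ref{sec:constraints}, the optimal worst-case root mean squared error in fixed dimension $m\geq2$ is
\[
\sqrt{\frac{\log N}{N}}\quad\text{if }\alpha\ge\tfrac12,
\qquad\qquad N^{-\alpha}\quad\text{if }\alpha<\tfrac12 .
\]
Above the threshold, ignorance of the mixing law therefore costs only a factor $\sqrt{\log N}$ in the rate. For constraints that are merely $C^1$, the optimal rate can be arbitrarily slow. We obtain the exact order for every concave modulus of continuity.

The mechanism is geometric. By the spherical radial decomposition, $P$ is a mixture of laws on rays that start in the set $S$ of possible means, and each of these laws is analytic along its ray. Near a point $z$, the law $P$ thus has almost no high frequencies in directions normal to a hyperplane through $z$ that misses $S$. By convexity and the Slater condition, every normal of the constraint surface is such a direction. These frequencies carry most of the sampling noise in the surface integral, and our estimator deletes them. The remaining high frequencies matter only to the extent that the surface and the integrand are rough.

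The localized Fourier estimate and its cutoff functions come from the theory of the analytic wave front set \cite[Sections 1.4 and 8.4]{Hor}. The principle that directional filters barely respond to an edge away from its normal is familiar from curvelet analysis \cite{CD}. The lower bounds use Le Cam's two-point method \cite{Tsy}. Our constants depend on $m$, we treat a single differentiable inequality, and we make no claim about computational cost.

Section \ref{sec:notation} gives the model and the estimator. Section \ref{sec:gradient} states the upper and lower bounds for the gradient (Theorems \ref{thm:upper} and \ref{thm:lower}). Section \ref{sec:decisions} treats the solutions of \eqref{CCO} (Theorem \ref{thm:solutions}). Section \ref{sec:example} contains the example that separates our estimator from methods based on constraint values. The three theorems are proved in the appendices.

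\section{Notation and Preliminaries}\label{sec:notation}

We write $\B_r(z)$ for a closed Euclidean ball, $\B=\B_1(0)$, and $\langle z\rangle=1+\|z\|$. The Fourier transform of $u$ is $\widehat u$, and $F(D)$ is the operator that multiplies $\widehat u$ by $F$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that both inequalities hold. Positive constants $c,C$ may change from line to line. They never depend on $N$ or on the unknown law.

\subsection{Gaussian Mixture Models and Spherical Radial Decomposition}

Fix a compact convex set $S\subset\R^m$ with nonempty interior and a number $\eta>0$. Let $\cP$ be the set of laws of the vectors
\[
\xi=\mu+\fL Z,\qquad \mu\in S,\quad \|\fL\|\le\eta,
\]
where the pair $(\mu,\fL)$ is random with an arbitrary law and is independent of $Z\sim\mathcal N(0,I_m)$. Singular matrices $\fL$ are allowed. Write $Z=R\Theta$, with $\Theta$ uniform on the unit sphere and $R$ having the chi density $\chi(t)=c_mt^{m-1}e^{-t^2/2}$. Then
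\begin{equation}\label{srd}
\xi=\mu+Rv,\qquad v=\fL\Theta,\quad \|v\|\le\eta,\quad R\text{ independent of }(\mu,v).
\end{equation}

\subsection{Constraints}\label{sec:constraints}

A \emph{modulus} is a continuous, concave, nondecreasing function $w$ on $[0,\infty)$ with $w(0)=0$ and $w=1$ on $[1,\infty)$. It satisfies $w(t)\ge\min(t,1)$ and $w(\lambda t)\le(1+\lambda)w(t)$.

Let $\cU\subset\R^n$ be open, and let $g\in C^1(\cU\times\R^m)$ be convex in its second argument. Put $K_x=\{z:g(x,z)\le0\}$, and let $\nabla g$ denote the gradient in $(x,z)$. We assume that there are $\delta\in(0,1]$, $\gamma,a,b>0$ and a modulus $w$ such that the following hold for all $x\in\cU$.
\begin{itemize}
\item[(H1)] \emph{Uniform Slater condition:} $g(x,z)\le-\gamma$ for all $z\in S+\delta\B$.
\item[(H2)] \emph{Growth and continuity:} for all $z\in\partial K_x$ and $z'\in\B_1(z)$,
\[
\|\nabla g(x,z)\|\le ae^{b\|z\|},\qquad
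\|\nabla g(x,z')-\nabla g(x,z)\|\le ae^{b\|z\|}\,w(\|z'-z\|).
\]
\end{itemize}

Suppose that a mixture satisfies the boundedness and Slater assumptions of \cite{CPV} at $\bar x$, with constants $\eta_0$ and $\gamma_0$. It then belongs to $\cP$ for $\eta=\eta_0$ and $S=\{z\in\eta_0\B:g(\bar x,z)\le-\gamma_0\}$, and (H1) holds near $\bar x$ by continuity. Knowing $S$ thus amounts to knowing these two constants. Condition (H2) quantifies the $C^1$ assumption. If the sets $K_x$ are uniformly bounded, it holds locally in $x$ for some $w$.

\subsection{The Filtered Empirical Measure}\label{sec:estimator}

Let $P_N$ be the empirical measure of an i.i.d.\ sample $\xi_1,\dots,\xi_N$ from $P$. Put
\[
r=\delta/12,\qquad L=m+1+\lceil2\log N\rceil,
\]
and assume that $N\ge8/r$. Fix an even smooth probability density $k$ supported in $\B$, and let $k_\lambda=\lambda^mk(\lambda\,\cdot)$. Fix also an even smooth $\beta\colon\R^m\to[0,1]$ that equals $1$ on $\B$ and vanishes outside $2\B$.

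\emph{Localization.} Let $(z_i)$ enumerate the lattice $\frac{r}{2\sqrt m}\mathbb Z^m$. Let $(\pi_i)$ be a smooth partition of unity formed by translates of one function, with $\supp\pi_i\subset\B_{r/2}(z_i)$. Let $\psi_i$ be the convolution of $\one_{\B_{3r/4}(z_i)}$ with $L$ copies of $k_{8L/r}$. Then $\psi_i=1$ on $\B_{5r/8}(z_i)$ and $\supp\psi_i\subset\B_r(z_i)$. Placing at most one derivative on each copy gives
\begin{equation}\label{cutoff}
|\partial_u^l\psi_i|\le(CL)^l\qquad\text{for all unit vectors $u$ and }0\le l\le L .
\end{equation}

\emph{Directions.} For a unit vector $u$, let
\[
\tau_i(u)=\min_{s\in S}|\langle u,z_i-s\rangle|
\]
be the distance from $S$ to the hyperplane through $z_i$ with normal $u$. This function is even and $C\langle z_i\rangle$-Lipschitz. By mollification on the sphere, we can choose an even smooth function $A_i$ with values in $[0,1]$ such that
\[
A_i=1\ \text{ on }\{\tau_i\ge\delta/2\},\qquad A_i=0\ \text{ on }\{\tau_i\le\delta/4\},
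\]
and whose derivatives of order $l$ are bounded by $C_l\langle z_i\rangle^l$. We extend $A_i$ to be homogeneous of degree zero.

\emph{Filter.} Let $\Lambda_i$ be the smallest power of two that is at least $C_0L\langle z_i\rangle$. The constant $C_0\ge1$ is fixed in Lemma \ref{lem:fourier} and depends only on $m,S,\delta$ and $k$. Put
\[
F_i(\omega)=A_i(\omega)\big(1-\beta(\omega/\Lambda_i)\big).
\]

\begin{definition}
The \emph{filtered empirical density} and the associated probability function are
\begin{equation}\label{estimator}
p_N=k_N*P_N-\sum_i\pi_i\,F_i(D)\big[k_N*(\psi_iP_N)\big],
\qquad
\Phi_N(x)=1-\int_{\{g(x,\cdot)>0\}}p_N(z)\,dz .
\end{equation}
\end{definition}

Only finitely many terms of the sum are nonzero. The function $p_N$ is real, smooth and compactly supported, and it may take negative values. It is built from the data, $S$ and $\delta$, without reference to $g$, $w$ or $\eta$.

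\section{Gradient of Probability Functions under Unknown Gaussian Mixture Models}\label{sec:gradient}

For a modulus $w$, define
\[
\mathcal R_N(w)=\frac1N\Big(\log N+\int_{1/N}^1\frac{w(t)^2}{t^2}\,dt\Big).
\]

\begin{theorem}\label{thm:upper}
Let $g$ be $C^1$ and convex in $z$, and assume (H1) and (H2). Then $\Phi_N$ and all $\Phi_P$ with $P\in\cP$ are $C^1$ on $\cU$. For every $x\in\cU$ and $P\in\cP$,
\[
\E_P|\Phi_N(x)-\Phi_P(x)|^2\le\frac CN,
\qquad
\E_P\|\nabla\Phi_N(x)-\nabla\Phi_P(x)\|^2\le C\,\mathcal R_N(w).
\]
The constant $C$ depends only on $m,n,S,\eta,\delta,\gamma,a,b$ and the fixed cutoffs.
\end{theorem}

Both terms of $\mathcal R_N(w)$ are necessary. Define the minimax risk
\[
\mathcal M_N(g,x)=\inf_{\widehat G}\ \sup_{P\in\cP}\ \E_P\|\widehat G-\nabla\Phi_P(x)\|^2 .
\]
The infimum runs over all measurable functions of the sample, which may depend on $g$ and $x$.

\begin{theorem}\label{thm:lower}
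\begin{itemize}
\item[(a)] Let $g$ satisfy the assumptions of Theorem \ref{thm:upper}, and suppose that $\nabla_xg(\bar x,z)\ne0$ for some $z\in\partial K_{\bar x}$. Then $\mathcal M_N(g,\bar x)\ge c\log N/N$ for all large $N$.
\item[(b)] Let $m\ge2$. For every modulus $w$ there is a jointly convex $g\in C^1((-1,1)\times\R^m)$ satisfying (H1) and (H2) such that $\mathcal M_N(g,0)\ge c\,\mathcal R_N(w)$ for all large $N$.
\end{itemize}
Both bounds remain valid if $\cP$ is restricted to mixtures of nondegenerate Gaussians.
\end{theorem}

\begin{corollary}
Let $m\ge2$ and $0<\alpha\le1$, and consider constraints as in Theorem \ref{thm:upper} with $w(t)=t^\alpha$ on $[0,1]$. If $\alpha\ge1/2$, then $\mathcal M_N(g,x)\asymp\log N/N$ whenever $\nabla_xg(x,\cdot)$ is not identically zero on $\partial K_x$. If $\alpha<1/2$, then $\mathcal M_N(g,x)\lesssim N^{-2\alpha}$, and this order is attained by a jointly convex constraint.
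\end{corollary}

Since $\mathcal R_N(w)\gtrsim w(1/N)^2$, no single rate holds for all $C^1$ constraints. When the mixing law is known, by contrast, the central limit theorem of \cite{CPV} holds regardless of $w$.

\section{Approximation of Optimal Decisions}\label{sec:decisions}

We now replace $\Phi_P$ by $\Phi_N$ in \eqref{CCO}. Let $\widehat x_N$ be any global solution of the resulting program, or any point of $X$ if there is none. We make the following second-order assumptions at a reference law $P_*\in\cP$.
\begin{itemize}
\item[(H3)] The set $X\subset\cU$ is compact and convex. The functions $f$ and $g$ are $C^2$, and the first and second derivatives of $g$ are bounded by $ae^{b\|z\|}$.
\item[(H4)] For $P=P_*$, problem \eqref{CCO} has a unique solution $x_*$, which is interior to $X$. Moreover, $\nabla f(x_*)=\lambda\nabla\Phi_{P_*}(x_*)\ne0$ with $\lambda>0$, and the Hessian of $f-\lambda\Phi_{P_*}$ at $x_*$ is positive definite on $\nabla f(x_*)^\perp$.
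\end{itemize}
Lemma \ref{lem:rays} shows that $\Phi_{P_*}$ is $C^2$. We state the result uniformly over the neighborhoods
\[
\cP_\vartheta=\{(1-\vartheta)P_*+\vartheta P':P'\in\cP\}.
\]

\begin{theorem}\label{thm:solutions}
Let $g$ be convex in $z$, and assume (H1), (H3) and (H4). For every sufficiently small $\vartheta>0$, problem \eqref{CCO} has a unique solution $x_P$ for each $P\in\cP_\vartheta$, and
\[
\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \sup_{P\in\cP_\vartheta}
\Prob_P\Big(\|\widehat x_N-x_P\|>M\sqrt{\log N/N}\Big)=0 .
\]
Suppose in addition that $\nabla_xg(x_*,z)\notin\R\nabla f(x_*)$ for some $z\in\partial K_{x_*}$. Then there is $c>0$ such that, for all large $N$, every estimator $\widetilde x$ satisfies
\[
\sup_{P\in\cP_\vartheta}\Prob_P\Big(\|\widetilde x-x_P\|\ge c\sqrt{\log N/N}\Big)\ge\frac14 .
\]
\end{theorem}

The proof also shows that $\sup_X\|\nabla\Phi_N-\nabla\Phi_P\|$ is $O(\log N/\sqrt N)$ in probability. This is a data-driven counterpart of the uniform convergence theorem in \cite{CPV}.

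\section{Estimation from Constraint Values: An Example}\label{sec:example}

Finite differences of the sample average, and kernel or sigmoid smoothings of the constraint, use the data only through the functions $g(\cdot,\xi_1),\dots,g(\cdot,\xi_N)$. We show that this can cost a power of $N$.

Here and in the appendices we use Le Cam's bound in the following form \cite[Chapter 2]{Tsy}. Write $\mathcal D(P^1,P^0)=\int(dP^1/dP^0-1)^2\,dP^0$. If
\begin{equation}\label{lecam}
\mathcal D(P^1,P^0)\le\frac1{2N},
\end{equation}
then the $N$-fold products are at total variation distance at most $1/2$. Hence, if a parameter takes values at distance $2\varepsilon$ under the two laws, any estimator errs by at least $\varepsilon$ with probability at least $1/4$ under one of them.

Let $m\ge2$, and translate so that $0$ is interior to $S$. Let $\sigma=\eta/2$, and let $\phi$ be the density of $\mathcal N(0,\sigma^2)$. Consider
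\begin{equation}\label{example}
g(x,z)=z_1+\tfrac12(z_2)_+^2-A-x,\qquad x\in(-1,1),
\end{equation}
where $z_1,z_2$ are coordinates of $z$ and $A$ is large enough for (H1). This constraint is jointly convex and has a Lipschitz gradient.

\begin{proposition}
For the constraint \eqref{example}, the estimator $\Phi_N'(0)$ has mean squared error $O(\log N/N)$ uniformly over $\cP$. Every estimator of $\Phi_P'(0)$ that depends on the data only through $g(\cdot,\xi_1),\dots,g(\cdot,\xi_N)$ has worst-case mean squared error at least $cN^{-2/3}$.
\end{proposition}

\begin{proof}
The first claim is Theorem \ref{thm:upper}. For the second, note that observing $g(\cdot,\xi)$ is equivalent to observing $Y=g(0,\xi)$.

Let $\theta>0$ be small and $|\tau|\le1$. Let $Q_\tau$ be the law of $(V,\theta(V-A-\tau),0,\dots,0)$ with $V\sim\mathcal N(0,\sigma^2)$. Then $Q_\tau\in\cP$. Under $Q_\tau$, the variable $Y$ has density
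\[
q_\tau(y)=\frac{\phi(A+v_\tau(y))}{\sqrt{1+2\theta^2(y-\tau)_+}},
\qquad
v_\tau(y)=\min(y,\tau)+\frac{\sqrt{1+2\theta^2(y-\tau)_+}-1}{\theta^2},
\]
and $\Phi_{Q_\tau}'(0)=q_\tau(0)$.

For small $h>0$, put $\Delta=q_{-h}-2q_0+q_h$. Then $\Delta(0)=-\theta^2\phi(A)h+O(h^2)$. Also, $\Delta=0$ on $(-\infty,-h]$ and $|\Delta|\lesssim h$ on $[-h,h]$. For $y>h$, two differentiations in $\tau$ give $|\Delta(y)|\lesssim h^2e^{Cv_0(y)}q_0(y)$. It follows that $\int\Delta^2/q_0\lesssim h^3$.

Take $P^0=(Q_{-h}+2Q_0+Q_h)/4$, $P^1=Q_0$ and $h=cN^{-1/3}$. The two laws of $Y$ satisfy \eqref{lecam}, while the two derivatives differ by at least a constant multiple of $h$.
\end{proof}

\appendix

\section{The Upper Bound}\label{app:upper}

Fix $x\in\cU$. Write $K=K_x$, $G=g(x,\cdot)$ and $d(y)=\dist(y,\partial K)$, with $d=\infty$ if $K=\R^m$. Convexity and (H1) give
\begin{equation}\label{transversal}
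\langle\nabla G(z),z-\mu\rangle\ge\gamma+\big(\delta-\dist(\mu,S)\big)\|\nabla G(z)\|
\qquad(z\in\partial K,\ \mu\in S+\delta\B).
\end{equation}
In particular $\|\nabla G(z)\|\gtrsim\langle z\rangle^{-1}$ on $\partial K$. Since $K$ is convex, we also have
\begin{equation}\label{area}
\mathcal H^{m-1}\big(\partial K\cap\B_t(y)\big)\lesssim t^{m-1}\qquad(y\in\R^m,\ t>0).
\end{equation}

\subsection{Estimates along Rays}

For $\mu\in S+\frac\delta2\B$ and $\|v\|\le\eta$, let
\[
\rho=\sup\{t\ge0:g(x,\mu+tv)\le0\},\qquad e(x,\mu,v)=\int_0^\rho\chi(t)\,dt .
\]
By \eqref{srd}, $\Phi_P(x)=\E\,e(x,\mu,v)$. Part (i) of the next lemma is essentially the gradient formula of \cite{CPV,vAH}. We include the proof because we allow singular covariances.

\begin{lemma}\label{lem:rays}
\begin{itemize}
\item[(i)] The gradient $\nabla_xe$ exists and is bounded and jointly continuous. Hence $\Phi_P$ is $C^1$ and $\nabla\Phi_P=\E\nabla_xe$. Under (H3), $\Phi_P$ is $C^2$, with Hessian bounded uniformly over $\cP$.
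\item[(ii)] If $\mu$ moves within $S+\frac\delta2\B$ by at most $\varepsilon\le1$, then $e$ changes by $O(\varepsilon)$ and $\nabla_xe$ changes by $O(w(\varepsilon))$.
\item[(iii)] For each fixed $B>0$, all $P\in\cP$ and all $0<t\le1$,
\[
\E_P\big[e^{B\|\xi\|}(1+d(\xi)/t)^{-2}\big]\lesssim t .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Along the ray, $g$ is negative before $\rho$ and positive after it. So $1/\rho$ is continuous in $(x,\mu,v)$. Where $\rho<\infty$, the implicit function theorem and \eqref{transversal} give
\begin{equation}\label{gradient}
\nabla_xe=-\rho\chi(\rho)\,\frac{\nabla_xg(x,z)}{\langle\nabla G(z),z-\mu\rangle},\qquad z=\mu+\rho v .
\end{equation}
The denominator is at least $\gamma$, and $\|z\|\le C+\eta\rho$. Thus \eqref{gradient} is $O(\exp(-\rho^2/4))$. It tends to zero on approach to the closed set $\{\rho=\infty\}$, where $e=1$. The mean value theorem then shows that $e$ is $C^1$ in $x$, with zero gradient on that set. Under (H3), the $x$-derivative of \eqref{gradient} is also $O(\exp(-\rho^2/4))$, and the same argument applies to it.

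(ii) The condition $\rho=\infty$ says that $v$ is a recession direction of $K$, so it does not depend on $\mu$. If $\rho<\infty$, then
\[
\|\nabla_\mu\log\rho\|=\frac{\|\nabla G(z)\|}{\langle\nabla G(z),z-\mu\rangle}\le\frac2\delta .
\]
Hence $\log\rho$ changes by $O(\varepsilon)$, and $z$ changes by $O(\varepsilon(1+\rho))$. This proves the claim for $e$. By (H2), the quotient in \eqref{gradient} changes by at most $C\exp(C\rho)w(\varepsilon)$. If $z$ moves by more than $1$, this follows from the growth bound alone, since then $\varepsilon(1+\rho)\gtrsim1$. The factor $\rho\chi(\rho)$ and its derivative absorb $\exp(C\rho)$.

(iii) For $\mu\in S$ we have
\[
d(\mu+Rv)\ge\delta\,|1-R/\rho| .
\]
For $R\le\rho$, this follows from convexity and $\B_\delta(\mu)\subset K$. For $R>\rho$, it follows from the tangent half-space at $z$ and \eqref{transversal}. If $t\le\delta/2$, the event $\{d(\xi)\le t\}$ therefore confines $\log R$ to an interval of length $O(t)$, given $(\mu,v)$. Since $\sup_{s>0}s\chi(s)e^{B\eta s}<\infty$, we obtain $\E[e^{B\|\xi\|}\one_{\{d(\xi)\le t\}}]\lesssim t$. For $t>\delta/2$ this bound is immediate. Summing over dyadic shells finishes the proof.
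\end{proof}

\subsection{The Deleted Frequencies}

\begin{lemma}\label{lem:fourier}
The constant $C_0$ can be chosen so that, for all $i$ and all $P\in\cP$,
\[
\big\|F_i(D)[k_N*(\psi_iP)]\big\|_\infty\lesssim N^{-1}e^{-c\|z_i\|^2}.
\]
\end{lemma}

\begin{proof}
Let $A_i(\omega)\ne0$. We first bound $\widehat{\psi_iP}(\omega)$. By \eqref{srd}, it suffices to consider the law of $\mu+Rv$ for fixed $(\mu,v)$. Every $z\in\B_r(z_i)$ satisfies
\begin{equation}\label{phase}
|\langle\omega,z-\mu\rangle|\ge(\delta/4-r)\|\omega\|=\delta\|\omega\|/6 .
\end{equation}
In particular $\mu\notin\supp\psi_i$, so we may assume that $v\neq0$ and that the ray meets $\B_r(z_i)$.

Write $v=su$, with $\|u\|=1$ and $0<s\le\eta$. The arclength $t=sR$ has density $q(t)=s^{-1}\chi(t/s)$. The ray meets $\B_r(z_i)$ in an interval $I$ of length at most $2r$. By \eqref{phase},
\[
t\ge\max(\delta/6,\|z_i\|-C)\quad(t\in I),
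\qquad
|\langle\omega,u\rangle|\gtrsim\|\omega\|/\langle z_i\rangle .
\]
For complex $t'$ with $|t'-t|\le t/4$, we have $\operatorname{Re}t'^2\ge t^2/2$. Hence, uniformly in $s$,
\[
|q(t')|\lesssim t^{-1}(t/s)^me^{-t^2/(4s^2)}\lesssim e^{-t^2/(8\eta^2)} .
\]
Cauchy's inequalities give $|q^{(l)}|\le Ce^{-c\|z_i\|^2}\,l!\,(24/\delta)^l$ on $I$.

Now integrate by parts $L$ times in the Fourier integral of $t\mapsto\psi_i(\mu+tu)q(t)$ at the frequency $\langle\omega,u\rangle$. By \eqref{cutoff} and the Leibniz rule,
\[
|\widehat{\psi_iP}(\omega)|\le Ce^{-c\|z_i\|^2}\Big(\frac{C_1L\langle z_i\rangle}{\|\omega\|}\Big)^L ,
\]
where $C_1\geq1$ depends only on $m,S,\delta$ and $k$. Take $C_0=3C_1$. The function $F_i$ vanishes for $\|\omega\|\le\Lambda_i$, and $L\ge m+1$. Therefore
\[
\int F_i\,|\widehat{\psi_iP}|\,d\omega\lesssim e^{-c\|z_i\|^2}\Lambda_i^m3^{-L}.
\]
Since $|\widehat k|\le1$ and $3^{-L}\le N^{-2}$, the lemma follows after decreasing $c$.
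\end{proof}

\subsection{The Retained Frequencies}

For a smooth compactly supported function $u$, define
\[
T_x(u)=\nabla_x\int_{K_x}u(z)\,dz=-\int_{\partial K}u\,\frac{\nabla_xg}{\|\nabla G\|}\,d\mathcal H^{m-1}.
\]
This expression is continuous in $x$, and $\nabla\Phi_N(x)=T_x(p_N)$. We say that an even Schwartz function $\kappa$ has \emph{scale} $t\in(0,1]$ and \emph{size} $M$ if
\[
|\kappa(z)|+t\|\nabla\kappa(z)\|\le Mt^{-m}(1+\|z\|/t)^{-m-4}\qquad(z\in\R^m).
\]

\begin{lemma}\label{lem:kernel}
Let $\kappa$ have scale $t$ and size $M$, and let $y\in\B_r(z_i)$. Then
\begin{equation}\label{crude}
\big\|T_x\big(\pi_i\,\kappa(\cdot-y)\big)\big\|\lesssim Me^{C\|z_i\|}\,t^{-1}(1+d(y)/t)^{-2}.
\end{equation}
If $\widehat\kappa$ vanishes wherever $A_i=1$, the right-hand side can be multiplied by $w(t)$.
\end{lemma}

\begin{proof}
The first bound follows from (H2) and \eqref{area}, by summing over dyadic annuli centered at $y$.

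For the second, we may assume that $\supp\pi_i$ meets $\partial K$. Let $y_0\in\partial K$ be a point nearest to $y$. Then $\|y_0-z_i\|\le3r=\delta/4$. Let $H\supset K$ be the tangent half-space at $y_0$, with unit outer normal $\nu$. By \eqref{transversal}, $\tau_i(\nu)\ge3\delta/4$, so $\widehat\kappa$ vanishes on the line $\R\nu$. By the Fourier slice theorem,
\begin{equation}\label{slice}
\int_{\partial H}\kappa(z-y)\,d\mathcal H^{m-1}(z)=0 .
\end{equation}

Fix $s_0\in S$ and put $u=z_i-s_0$. By \eqref{transversal}, $\langle\nabla G,u\rangle\ge\gamma$ on $\partial K\cap\B_{\delta/4}(z_i)$. On $\partial K$, define
\[
J=\frac{\pi_i\,\nabla_xg}{\langle\nabla G,u\rangle},
\]
with $J=0$ outside $\supp\pi_i$. By (H2) and the smoothness of $\pi_i$,
\[
\|J(y_0)\|\lesssim e^{C\|z_i\|},\qquad
\|J(z)-J(y_0)\|\lesssim e^{C\|z_i\|}\,w(\|z-y_0\|)\quad(z\in\partial K).
\]
The distributional derivative $\partial_u\one_K$ is the measure $-\langle\nabla G,u\rangle\|\nabla G\|^{-1}\mathcal H^{m-1}$ on $\partial K$. Writing $\one_K=\one_H-\one_{H\setminus K}$ and using \eqref{slice}, we obtain
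\begin{equation}\label{split}
T_x\big(\pi_i\,\kappa(\cdot-y)\big)
=\int\kappa(z-y)\big(J(z)-J(y_0)\big)\,d(\partial_u\one_K)(z)
+J(y_0)\int_{H\setminus K}\partial_u\kappa(z-y)\,dz .
\end{equation}

The open ball of radius $d(y)$ around $y$ lies either in $K$ or outside $H$. In both integrals, therefore, $\|z-y\|\ge d(y)$ and $\|z-y_0\|\le2\|z-y\|$. In the first integral, this gives $w(\|z-y_0\|)\lesssim w(t)(1+\|z-y\|/t)$, and \eqref{area} yields the required bound.

For the second integral, let $z\in(H\setminus K)\cap\B_s(y_0)$ with $s\le1$. Then
\[
0<G(z)\le\langle\nabla G(y_0),z-y_0\rangle+ae^{b\|y_0\|}s\,w(s).
\]
So $z$ lies within $Ce^{C\|z_i\|}s\,w(s)$ of $\partial H$. Consequently,
\[
\operatorname{vol}\big((H\setminus K)\cap\B_s(y_0)\big)\lesssim e^{C\|z_i\|}s^mw(s)\le e^{C\|z_i\|}s^m(1+s/t)\,w(t).
\]
This also holds for $s>1$, where $w(s)=1$. Summing over dyadic annuli bounds the second term of \eqref{split} in the same way.
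\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Differentiability was shown above. We divide the rest into three claims.

\medskip\noindent\textbf{Claim 1:} The bias of $\Phi_N(x)$ is $O(1/N)$, and that of $\nabla\Phi_N(x)$ is $O(w(1/N))$.

The expectation of $p_N$ is \eqref{estimator} with $P$ in place of $P_N$. By Lemma \ref{lem:fourier}, the sum over $i$ contributes at most $CN^{-1}\sum_ie^{C\|z_i\|-c\|z_i\|^2}\lesssim1/N$ to either bias. The remaining term $k_N*P$ is the mixture obtained from $P$ by moving each mean by a random vector of norm at most $1/N$. Lemma \ref{lem:rays}(ii) applies to it.

\medskip\noindent\textbf{Claim 2:} The variance of $\nabla\Phi_N(x)$ is $O(\mathcal R_N(w))$.

Since $N\ge8/r$, we have $k_N*P_N=\sum_i\pi_i\,[k_N*(\psi_iP_N)]$. Hence $\nabla\Phi_N(x)=\int h(x,y)\,dP_N(y)$, where
\[
h(x,y)=\sum_i\psi_i(y)\,T_x\big(\pi_i\,\kappa_i(\cdot-y)\big),
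\qquad
\widehat\kappa_i(\omega)=(1-F_i(\omega))\,\widehat k(\omega/N).
\]
For each $y$, only a bounded number of indices contribute. Put $\beta_j(\omega)=\beta(2^{-j}\omega)-\beta(2^{1-j}\omega)$. Then
\[
1-F_i=\beta(\cdot/\Lambda_i)+\sum_{2^j>\Lambda_i}(1-A_i)\beta_j .
\]
Split $h=h_{\rm low}+h_{\rm high}$ accordingly.

We rescale each multiplier to $2\B$ and bound a fixed number of its derivatives. This shows that $\beta(\cdot/\Lambda_i)\widehat k(\cdot/N)$ defines a kernel of scale $1/\Lambda_i$ and size $C\langle z_i\rangle^C$. Likewise, $(1-A_i)\beta_j\widehat k(\cdot/N)$ defines a kernel of scale $2^{-j}$ and size $C\langle z_i\rangle^C(1+2^j/N)^{-2}$. The last factor comes from the rapid decay of $\widehat k$.

Put $u_j(y)=(1+2^jd(y))^{-2}$ and $c_j=2^{j/2}w(2^{-j})(1+2^j/N)^{-2}$. Lemma \ref{lem:kernel} gives
\begin{equation}\label{pointwise}
\|h_{\rm low}(x,y)\|\lesssim e^{C\|y\|}L\,(1+Ld(y))^{-2},
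\qquad
\|h_{\rm high}(x,y)\|\lesssim e^{C\|y\|}\sum_{j\ge1}2^{j/2}c_j\,u_j(y).
\end{equation}
By Lemma \ref{lem:rays}(iii), $\E\|h_{\rm low}\|^2\lesssim L$ and $\E[e^{C\|\xi\|}u_ju_l]\lesssim2^{-\max(j,l)}$. Therefore
\begin{equation}\label{high}
\E\|h_{\rm high}\|^2\lesssim\sum_{j,l}c_jc_l\,2^{-|j-l|/2}\lesssim\sum_jc_j^2\lesssim\int_{1/N}^1\frac{w(t)^2}{t^2}\,dt .
\end{equation}
In the last step, each term with $2^j\le N$ is compared with the integral over $[2^{-j},2^{1-j}]$. The other terms sum to $O(Nw(1/N)^2)$, which is controlled by the integral over $[1/N,2/N]$. Dividing by $N$ proves the claim.

\medskip\noindent\textbf{Claim 3:} The variance of $\Phi_N(x)$ is $O(1/N)$.

In \eqref{estimator}, write $F_i=\sum_{2^j>\Lambda_i}A_i\beta_j$. The kernel of $A_i\beta_j\widehat k(\cdot/N)$ has integral zero, scale $2^{-j}$ and size $C\langle z_i\rangle^C$. When convolving it with $\pi_i\one_{\R^m\setminus K}$ at $y$, we may subtract the value of this function at $y$. The result is $O(\langle z_i\rangle^C(2^{-j}+u_j(y)))$. Hence $\Phi_N(x)$ is the sample mean of a function bounded by $Ce^{C\|y\|}(1+\sum_ju_j(y))$. Its second moment is bounded because $\sum_{j,l}2^{-\max(j,l)}<\infty$.

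\medskip
Since $w(1/N)^2\lesssim\mathcal R_N(w)$, the three claims prove the theorem.
\end{proof}

\section{The Lower Bounds}\label{app:lower}

As in Section \ref{sec:example}, $\sigma=\eta/2$ and $\phi$ is the density of $\mathcal N(0,\sigma^2)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Take the line $s+\R u$ through an interior point $s$ of $S$ and the given point $z$, with $\|u\|=1$ and $u$ pointing towards $z$. It meets $K_x$ for parameters between $-t_-(x)$ and $t_+(x)$, where $t_-$ may be infinite. By assumption $\nabla t_+(\bar x)\ne0$. Moving $s$ slightly along the line, we can arrange that $t_-(\bar x)\ne t_+(\bar x)$.

Let $\phi_l$ be the density of $\mathcal N(0,\sigma^2/(l+1))$. A finite mixture $q$ of the $\phi_l$, placed on this line with center $s$, belongs to $\cP$. Its probability function has gradient
\begin{equation}\label{line}
q(t_+)\nabla t_++q(t_-)\nabla t_- ,
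\end{equation}
where the second term is zero if $t_-=\infty$.

Put $y=e^{-t^2/(2\sigma^2)}=(1+\cos\theta)/2$ with $\theta\in[0,\pi)$, and let $\theta_+\in(0,\pi)$ correspond to $t=t_+(\bar x)$. With $D=\lfloor(\log N)/8\rfloor$, define
\[
\mathcal F(\theta)=\Big(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Big)^2,
\qquad
Q(t)=\mathcal F(\theta-\theta_+)+\mathcal F(\theta+\theta_+).
\]
The Fej\'er kernel satisfies $\mathcal F(\theta)\le\min(1,\pi^2/(D\theta)^2)$ for $|\theta|\le\pi$. Hence $0\le Q\le2$, $Q(t_+)\ge1$, $Q(t_-)=O(D^{-2})$, and
\[
\bar Q:=\int Q\phi\,dt=O(1/D).
\]

The function $Q$ is a linear combination of the Chebyshev polynomials $T_l(2y-1)$, $l<D$, whose coefficients have absolute sum at most $2$. The monomial coefficients of $T_l(2y-1)$ have absolute sum $T_l(3)\le6^l$. Since $y^l\phi=(l+1)^{-1/2}\phi_l$, we get
\[
(Q-\bar Q)\phi=\sum_{l<D}c_l\phi_l,\qquad\sum_lc_l=0,\qquad\sum_l|c_l|\le4\cdot6^D\le4N^{1/4}.
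\]

Let $\varepsilon=c\sqrt{D/N}$, and set
\begin{equation}\label{pair}
q^0=\frac12\phi+\frac1{2D}\sum_{l<D}\phi_l,
\qquad
q^1=q^0+\varepsilon(Q-\bar Q)\phi .
\end{equation}
For large $N$, both are mixtures of the $\phi_l$ with nonnegative weights. Their divergence $\mathcal D$ is at most $2\varepsilon^2\int(Q-\bar Q)^2\phi\lesssim\varepsilon^2/D$. So \eqref{lecam} holds for small $c$. By \eqref{line}, the gradients at $\bar x$ differ by
\begin{equation}\label{gap}
\varepsilon\big(Q(t_+)\phi(t_+)\nabla t_++O(1/D)\big),
\end{equation}
whose norm is of order $\sqrt{\log N/N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
We use lines that cross $\partial K_0$ over a Cantor set, and we correlate their slopes with the digits of the crossing point. Each digit affects the gradient, but its correlation with the slope is visible only close to $\partial K_0$. Translate so that $0$ is interior to $S$.

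\medskip\noindent\textbf{Step 1: The constraint.}
For $j\ge1$, define $\ell_j$ by $w(\ell_j)=2^{-j}$, and put $\ell_0=1$. By concavity, $\ell_{j+1}\le\ell_j/2$. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. For a constant $\theta_0\in(0,1/2]$ chosen below, put
\[
U=\theta_0\sum_{j\ge1}\epsilon_j\ell_j,\qquad
W(u)=\int_{-\infty}^u\Prob(U\le u')\,du',\qquad
g(x,z)=z_1+W(z_2)-A-x .
\]
The $2^j$ partial sums of order $j$ are $2\theta_0\ell_j$-separated, and the remainder is at most $\theta_0\ell_j$ in absolute value. An interval of length $\theta_0\ell_j$ therefore has probability at most $2^{1-j}$. It follows that
\[
|W'(u)-W'(u')|\le\frac4{\theta_0}\,w(|u-u'|).
\]
So $g$ is $C^1$, jointly convex, and satisfies (H2). Since $U$ has no atoms and is nondecreasing in the lexicographic order of the signs,
\begin{equation}\label{digits}
W'(U)=\sum_{j\ge1}2^{-j}\,\frac{1+\epsilon_j}2 .
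\end{equation}
We have $0\le W(u)\le(u+1)_+$ and $W(U)\le1$. Choose $A\ge2$, independently of $\theta_0$, so that (H1) holds. Then choose $\theta_0$ so that $\theta_0(1+A)\B\subset S$.

\medskip\noindent\textbf{Step 2: The mixtures.}
Let $\theta$ have an even density $q$ supported in $[-\theta_0,\theta_0]$, with $\sqrt q$ Lipschitz on $\R$. Let $V\sim\mathcal N(0,\sigma^2)$. Take $V$, $\theta$ and the signs to be independent, and put
\[
s=V-A+W(U),\qquad\xi=(V,\ U+\theta s,\ 0,\dots,0).
\]
Given $\theta$ and the signs, $\xi$ is Gaussian, with mean in $S$ and covariance of norm less than $\eta^2$. So its law $P^0$ belongs to $\cP$.

Let $a_j\ge0$ be finitely many numbers with $\sum_ja_j\le1$. Define $P^1\in\cP$ by multiplying the mixing law by the density
\[
1-\frac\theta{\theta_0}\sum_ja_j\epsilon_j .
\]
All expectations below refer to the unperturbed law.

\medskip\noindent\textbf{Step 3: The gradients differ.}
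Along each line, $g(0,\xi)=s+W(U+\theta s)-W(U)$. This function of $s$ vanishes at $0$ and has slope in $[1/2,3/2]$. The corresponding component therefore contributes $\phi(A-W(U))/(1+\theta W'(U))$ to $\Phi'(0)$. Hence
\[
\Phi_{P^1}'(0)-\Phi_{P^0}'(0)=\sum_ja_j\,\E\big[\epsilon_j\,\phi(A-W(U))\,B(W'(U))\big],
\qquad
B(y)=\E\frac{-\theta}{\theta_0(1+\theta y)} .
\]
We have $B(0)=0$ and $B'\ge c>0$ on $[0,1]$. The factor $\phi(A-W(U))$ is bounded below and nondecreasing in $U$. By \eqref{digits}, changing $\epsilon_j$ from $-1$ to $1$ raises the product of these two factors by at least $c2^{-j}$. Thus
\begin{equation}\label{gap2}
\Phi_{P^1}'(0)-\Phi_{P^0}'(0)\gtrsim\sum_ja_j2^{-j}.
\end{equation}

\medskip\noindent\textbf{Step 4: The laws are close.}
We have $dP^1/dP^0=1-\sum_ja_jr_j(\xi)$, where $r_j(\xi)=\E[\epsilon_j\theta/\theta_0\mid\xi]$. For $t\in2^{\mathbb Z}$, let $E_t=\{t<|g(0,\xi)|\le2t\}$. We claim that
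\begin{equation}\label{shell}
\E\big[r_j^2\,\one_{E_t}\big]\lesssim t\min(1,\ell_j/t)^2 .
\end{equation}
On $E_t$ we have $2t/3\le|s|\le4t$. Since $V$ has a bounded density, $\Prob(E_t)\lesssim t$. As $|r_j|\le1$, this proves \eqref{shell} for $t\le6\ell_j$.

Let $t>6\ell_j$. By Jensen's inequality, we may replace $r_j$ by the conditional expectation $\widetilde r_j$ given $\xi$ and all the signs other than $\epsilon_j$. Fix $V$ and these signs. The two values of $\epsilon_j$ give pairs $(U_\pm,s_\pm)$ with
\[
|s_+-s_-|\le|U_+-U_-|\le\ell_j .
\]
The event $E_t$ can occur only if both $|s_\pm|$ lie in $[t/2,5t]$, which has probability $O(t)$. In that case, the second coordinate $y$ of $\xi$ has conditional densities
\[
q_\pm(y)=\frac{q(\theta_\pm)}{|s_\pm|},\qquad\theta_\pm=\frac{y-U_\pm}{s_\pm}.
\]
The union of their supports has length $O(t)$. On it,
\[
|\theta_\pm|\lesssim1,\qquad
|\theta_+-\theta_-|\lesssim\ell_j/t,\qquad
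|\sqrt{q_+}-\sqrt{q_-}|\lesssim\ell_jt^{-3/2}.
\]
The conditional second moment of $\widetilde r_j$ is therefore
\[
\frac1{2\theta_0^2}\int\frac{(\theta_+q_+-\theta_-q_-)^2}{q_++q_-}\,dy
\lesssim\frac{\ell_j^2}{t^2}+\int(\sqrt{q_+}-\sqrt{q_-})^2\,dy
\lesssim\frac{\ell_j^2}{t^2}.
\]
This proves \eqref{shell}. Minkowski's inequality on each $E_t$ now gives
\begin{equation}\label{div}
\mathcal D(P^1,P^0)
\lesssim\sum_{t\in2^{\mathbb Z}}\Big(\sum_ja_j\sqrt{\ell_j}\,\min\big(t/\ell_j,\ \ell_j/t\big)^{1/2}\Big)^2
\lesssim\sum_ja_j^2\ell_j .
\end{equation}
The last step is Schur's test. The row and column sums are bounded because $\ell_{j+1}\le\ell_j/2$.

\medskip\noindent\textbf{Step 5: The choice of weights.}
Let $j_N$ be the first index with $\ell_j<1/N$. For $1\le j\le j_N$, put
\[
\ell_j'=\max(\ell_j,1/N),\qquad
I=\sum_{j=1}^{j_N}\frac{4^{-j}}{\ell_j'},\qquad
a_j=\frac{c\,2^{-j}}{\ell_j'\sqrt{NI}} .
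\]
Since $\sum_j1/\ell_j'\le3N$, the Cauchy--Schwarz inequality gives $\sum_ja_j\le\sqrt3\,c$. Also $\sum_ja_j^2\ell_j\le c^2/N$. For small $c$, the law $P^1$ is thus well defined, and \eqref{div} implies \eqref{lecam}. By \eqref{gap2}, the derivatives differ by at least a constant multiple of $\sqrt{I/N}$.

Finally, $w\le2^{1-j}$ on $[\ell_j',\ell_{j-1}]$, so
\[
\int_{1/N}^1\frac{w(t)^2}{t^2}\,dt\le4I .
\]
This gives the integral term of $\mathcal R_N(w)$. Since $\nabla_xg=-1$, part (a) gives the logarithmic term.

\medskip\noindent\textbf{Nondegenerate components.}
In either part, convolve both laws with $\mathcal N(0,\varepsilon'^2I_m)$. For small $\varepsilon'$ they remain in $\cP$, and $\mathcal D$ does not increase. By Lemma \ref{lem:rays}(i) and dominated convergence, their gradients converge to the original ones as $\varepsilon'\to0$. It suffices to take $\varepsilon'$ small enough for each $N$.
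\end{proof}

\section{Convergence of Optimal Decisions}

\begin{proof}[Proof of Theorem \ref{thm:solutions}]
By (H3), condition (H2) holds with $w(t)=\min(t,1)$, after enlarging $a$. Put $\Delta=\Phi_N-\Phi_P$. The symbol $O_{\Prob}$ denotes boundedness in probability, uniformly over $P\in\cP_\vartheta$.

\medskip\noindent\textbf{Step 1: The exact programs.}
Let $B\subset\operatorname{int}X$ be a small ball around $x_*$, and let $\Psi$ be continuous and uniformly close enough to $\Phi_{P_*}$ on $X$. Since $\nabla\Phi_{P_*}(x_*)\ne0$, the constraint $\Psi\ge p$ has feasible points close to $x_*$. By compactness and the uniqueness of $x_*$, all solutions of the corresponding program lie in $B$. The constraint is active at these solutions, because $\nabla f\ne0$ on $B$.

By Lemma \ref{lem:rays}(i), $\Phi_P$ is within $O(\vartheta)$ of $\Phi_{P_*}$ in $C^2(X)$. For small $\vartheta$, any solution $x_P$ is therefore close to $x_*$ and has a multiplier $\lambda_P$ close to $\lambda$. As usual \cite{BS}, consider the augmented Lagrangian
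\[
\mathcal L=f-\lambda_P(\Phi_P-p)+C_2(\Phi_P-p)^2 .
\]
Choose $C_2$ large, and then $B$ and $\vartheta$ small. By (H4), the Hessian of $\mathcal L$ is uniformly positive definite on $B$. Since $\nabla\mathcal L(x_P)=0$,
\begin{equation}\label{growth}
\mathcal L(x)-\mathcal L(x_P)\asymp\|x-x_P\|^2\qquad(x\in B).
\end{equation}
In particular, $x_P$ is unique.

\medskip\noindent\textbf{Step 2: Uniform bounds.}
Let $B_N=X\cap\B_{L^{-m-1}}(x_P)$. We claim that
\begin{equation}\label{uniform}
\sup_X\|\nabla\Delta\|=O_{\Prob}\big(L/\sqrt N\big),
\qquad
\sup_{B_N}\|\nabla\Delta\|=O_{\Prob}\big(\sqrt{L/N}\big).
\end{equation}
Fix $s_0\in S$, and let $t=t(x,v)$ be the distance from $s_0$ to $\partial K_x$ in the unit direction $v$. In polar coordinates,
\[
T_x(u)=\int_{\|v\|=1}u(s_0+tv)\,t^{m-1}\,\nabla_xt\,dv .
\]
By \eqref{transversal} and (H3), the first two $x$-derivatives of $t$ are bounded by $Ce^{Ct}$. If $u$ is supported in $\B_r(z_i)$, the map $x\mapsto T_x(u)$ is thus Lipschitz on $X$ with constant $Ce^{C\|z_i\|}\|u\|_{C^1}$. Consequently, $h(\cdot,y)$ and $h_{\rm low}(\cdot,y)$ have Lipschitz constants at most $Ce^{C\|y\|}N^{m+1}$ and $Ce^{C\|y\|}L^{m+1}$, respectively.

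For the present modulus, \eqref{high} gives $\E\|h_{\rm high}\|^2\lesssim1$. Hence
\[
\E\|h(x,\xi)\|^2\lesssim L\quad(x\in X),
\qquad
\E\|h(x,\xi)-h(x_P,\xi)\|^2\lesssim1\quad(x\in B_N).
\]
Truncate these functions to $\|y\|\le L^{2/3}$. The laws in $\cP$ have uniformly Gaussian tails. So the sample is unaffected with probability tending to one, and the expectations change by $O(1/N)$. By \eqref{pointwise}, the truncated functions are bounded by $CL\exp(CL^{2/3})\le N^{1/4}$ for large $N$.

Apply Bernstein's inequality on a net of mesh $N^{-m-3}$, which has polynomially many points. If the second moments are at most $\mathsf v\geq1$, the supremum of the centered empirical means is $O_{\Prob}(\sqrt{\mathsf vL/N})$. Adding the bias from Claim 1 gives the first bound in \eqref{uniform}. The second follows in the same way, using also Theorem \ref{thm:upper} at $x_P$.

\medskip\noindent\textbf{Step 3: The sampled program.}
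Let $\varepsilon_N=|\Delta(x_P)|$, which is $O_{\Prob}(N^{-1/2})$ by Theorem \ref{thm:upper}. By \eqref{uniform}, $\Delta\to0$ in $C^1(X)$ in probability. With probability tending to one, Step 1 therefore gives $\widehat x_N\in B$ and $\Phi_N(\widehat x_N)=p$. Moving from $x_P$ along $\nabla\Phi_P(x_P)$, we also find $x'\in B$ with $\Phi_N(x')=p$ and $\|x'-x_P\|\lesssim\varepsilon_N$. Since $f(\widehat x_N)\le f(x')$,
\[
\mathcal L(\widehat x_N)-\mathcal L(x')\le\lambda_P\big(\Delta(\widehat x_N)-\Delta(x')\big)+C_2\Delta(\widehat x_N)^2 .
\]
Put $u=\|\widehat x_N-x_P\|$, and let $M$ bound $\|\nabla\Delta\|$ on a convex set containing $x_P$, $x'$ and $\widehat x_N$. By \eqref{growth},
\[
u^2\lesssim\varepsilon_N^2+M(u+\varepsilon_N)+M^2u^2 .
\]
For small $M$, this implies $u\lesssim\varepsilon_N+M$. The first bound in \eqref{uniform} then shows that $\widehat x_N,x'\in B_N$ with probability tending to one. The second gives $u=O_{\Prob}(\sqrt{L/N})$.

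\medskip\noindent\textbf{Step 4: The lower bound.}
Let $\Pi(x)$ be the orthogonal projection onto $\nabla f(x)^\perp$. Choose the line in the proof of Theorem \ref{thm:lower}(a) for $\bar x=x_*$ and the given point $z$. For $x$ near $x_*$, both $|t_+(x)-t_-(x)|$ and $\|\Pi(x)\nabla t_+(x)\|$ are bounded below.

The density $q^0$ in \eqref{pair} does not depend on $t_+$. Let $P^0\in\cP_\vartheta$ be the mixture of $P_*$ with the law defined by $q^0$, and let $x^0=x_{P^0}$. Construct $q^1$ using $t_+(x^0)$, and define $P^1$ and $x^1$ in the same way. By convexity of $\mathcal D$, the pair $(P^0,P^1)$ satisfies \eqref{lecam}.

The optimality conditions give $\Pi(x^l)\nabla\Phi_{P^l}(x^l)=0$ for $l=0,1$. By \eqref{gap},
\[
\|\Pi(x^0)\nabla\Phi_{P^1}(x^0)\|\gtrsim\vartheta\sqrt{\log N/N}.
\]
The map $x\mapsto\Pi(x)\nabla\Phi_{P^1}(x)$ is Lipschitz on $B$, uniformly in $N$, and it vanishes at $x^1$. Hence $\|x^1-x^0\|\gtrsim\vartheta\sqrt{\log N/N}$, and Le Cam's bound completes the proof.
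\end{proof}

\end{document}
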